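# Stratified Energy Matching for Sampling Symmetric Boltzmann Densities at Polynomial Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural samplers aim to learn the equilibrium law of a many-body system from its energy alone. For general smooth energies this takes exponentially many evaluations. We show that the indistinguishability of particles removes the obstruction. Consider $n$ particles in a three-dimensional unit box, with an arbitrary permutation-invariant energy whose forces are bounded by $s$ and whose Hessian is bounded by $s^2$. We give an iterated energy matching algorithm that learns the Boltzmann density to forward KL error $\varepsilon$ from $C(s,\varepsilon)\,n^{O(s^3)}$ energy evaluations. It needs no data, warm start or mixing assumption. The learned model generates without calling the energy and supplies accurate equivariant diffusion scores. The exponent is optimal up to a constant factor, so the cost of sampling is exponential in the volume of the system and polynomial in the number of particles. We also prove that learning needs stretched-exponentially many evaluations if the outer loop is removed, or if space has dimension five or more.

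## 1 Introduction

Drawing equilibrium configurations from a density $\mu\propto e^{-\mathcal E}$ is a basic task in the physical sciences. Data are scarce and Markov chains become trapped in modes, so much recent work trains a generative model directly on the energy $\mathcal E$ (Noé et al., 2019; Midgley et al., 2023; Havens et al., 2025).

Akhound-Sadegh et al. (2024) asked for a scalable energy-trained sampler that covers the modes of $\mu$. Their method, iDEM, alternates between sampling the current model and regressing it on Monte Carlo targets computed from the energy. It builds in particle symmetries and reaches 55 particles in experiments. Its error analysis concerns a score estimate at a single point, and does not say how the cost grows with the system.

General theory is discouraging. A smooth energy on $\mathbb R^d$ can hide its dominant mode from $e^{\Omega(d)}$ queries (Ge et al., 2018; He & Zhang, 2025). Polynomial guarantees therefore usually assume isoperimetry, a good annealing path, or a particular form of the energy. However, the hard examples treat particles as distinguishable. This suggests a question:

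> *Is permutation symmetry alone enough to learn a mode-covering sampler for every smooth energy, at a cost polynomial in the number of particles?*

**Present work.** The answer is yes in up to three spatial dimensions, for a box of fixed size. We introduce Stratified Iterated Energy Matching (SIEM) and prove an end-to-end guarantee for the joint law of all particles. The guarantee allows energy barriers of order $n$. We then determine the optimal exponent up to a constant factor and identify which ingredients are necessary (Table 1).

The main tool is a spectral inequality for symmetric functions (Proposition 3). It shows that, once one-body terms are removed, the fluctuations of a smooth symmetric energy have a complexity that does not grow with $n$.

**Table 1.** Energy queries needed for $n$ particles in $k$ spatial dimensions, at fixed large regularity $s$ and fixed small error.

| Energies | Energy calls during generation | Queries | Theorems |
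|---|---|---|---|
| No symmetry | allowed | $e^{\Omega(n)}$ | known; see 3 |
| Symmetric, any $k$ | allowed | $n^{\Theta(s^k)}$ | 1, 3 |
| Symmetric, $k\le3$ | none | $n^{\Theta(s^k)}$ | 2, 3 |
| Symmetric, queries fixed in advance | none | $\exp(n^{\Omega(1)})$ | 4(a) |
| Symmetric, $k\ge5$ | none | $\exp(n^{\Omega(1)})$ | 4(b) |

## 2 Background and preliminaries

Throughout, $C$ denotes a constant that depends only on $k$ and may change between occurrences.

### 2.1 Symmetric energies

Let $\Omega=[0,1]^k$ and $s\ge1$. A $C^2$ energy $\mathcal E:\Omega^n\to\mathbb R$ is *$s$-regular* if, at every point,
$$\|\nabla\mathcal E\|_\infty\le s,\qquad \|\nabla^2\mathcal E\|_{\rm op}\le s^2 .$$
Let $\mathcal S(n,k,s)$ be the set of $s$-regular energies that are invariant under permuting the particles. Periodic energies are included. Physically, $1/s$ is the distance over which moving one particle can change the energy by one thermal unit, and $s^k$ is the volume of the box in these units.

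For $C^2$ functions $V,\varphi,f,g$ with $\varphi$ even, the energies
$$\sum_iV(x_i)+\frac\beta n\sum_{i<j}\varphi(x_i-x_j)\qquad\text{and}\qquad n\,f\Big(\frac1n\sum_ig(x_i)\Big)$$
are regular with $s$ independent of $n$. They can have many phases, separated by barriers of order $n$. Our algorithms assume no such representation.

### 2.2 Samplers and learners

A *sampler* queries the energy and returns one configuration. A *learner* queries the energy and returns a distribution $\hat\mu$, which is then used without further queries. A learner thus produces an amortized sampler. Our upper bounds query only values and gradients. Our lower bounds allow a query to return all derivatives.

When counting operations, we use real arithmetic and charge unit cost for tasks involving a single particle: integrating or sampling an explicit density on $\Omega$, and evaluating or sampling a diffusion kernel on $\Omega$. Query counts do not depend on this convention.

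### 2.3 Denoising diffusion

Write $\mu_\tau=\mu*\mathcal N(0,\tau I)$. A diffusion sampler needs the scores $\nabla\log\mu_\tau$, which are the quantities that iDEM estimates. The relative de Bruijn identity (Verdú, 2010) gives
$$\frac12\int_0^\infty\mathbb E_{\mu_\tau}\big|\nabla\log\mu_\tau-\nabla\log\hat\mu_\tau\big|^2d\tau\le{\rm KL}(\mu\|\hat\mu).\tag{1}$$

## 3 Stratified Iterated Energy Matching

Three challenges must be met. **(C1)** No mode may be missed. **(C2)** The queries must reach typical configurations, whose location is unknown. **(C3)** Correlations among $n$ particles must be stored in a small model. All proofs are in the appendices.

### 3.1 Stratifying by occupation numbers (C1)

Put $\kappa=1/20$ and $\ell=\lceil20s\rceil$. Divide $\Omega$ into $m=\ell^k$ cubic cells with lower corners $o_c$. A *stratum* is a vector $N=(N_c)$ of occupation numbers. There are $m^n$ assignments of particles to cells, but only
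$$B=\binom{n+m-1}{n}\le(n+1)^m$$
strata.

For each $N$, fix one assignment $c(1),\dots,c(n)$ with those counts. For $u\in\Omega^n$ set $x_i=o_{c(i)}+u_i/\ell$ and $F(u)=\mathcal E(x)$. Then $F$ is invariant under permutations within cells, and
$$\|\nabla F\|_\infty\le\kappa,\qquad\|\nabla^2F\|_{\rm op}\le\kappa^2.\tag{2}$$
Define
$$\nu_N\propto e^{-F},\qquad a_N=\frac{n!}{m^n\prod_cN_c!},\qquad Z_N=a_N\int e^{-F},\qquad \pi_N=\frac{Z_N}{\sum_{N'}Z_{N'}} .$$
By symmetry, $\mu$ is obtained by drawing $N\sim\pi$ and $u\sim\nu_N$, forming $x$, and permuting the particles uniformly.

Let $\Phi$ be the standard normal distribution function, applied coordinatewise.

**Proposition 1.** *In the coordinates $u=\Phi(z)$, every $\nu_N$ has density proportional to $e^{-|z|^2/2-W(z)}$ with $\|\nabla^2W\|_{\rm op}\le\kappa$.*

Each stratum is thus strongly log-concave in suitable coordinates. The multimodality of $\mu$ is carried by the $B$ weights $\pi_N$.

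### 3.2 Matching one-body energies in an outer loop (C2)

For the rest of this section, let $k\le3$ and fix a stratum. Potentials $v=(v_c)$ on $\Omega$ are *admissible* if their first partial derivatives are bounded by $\kappa$ and their second partial derivatives by $\kappa^2$. They define a product model
$$q=\bigotimes_iq_{c(i)},\qquad q_c\propto e^{-v_c}.$$
Under this model, the mean energy felt by a particle $i$ in cell $c$ is
$$\bar v^{\,q}_c(y)=\mathbb E_q[F(U)\mid U_i=y].$$
We measure self-consistency by
$$\Delta(v)^2=\sum_i\mathbb E_q\big|\nabla\bar v^{\,q}_{c(i)}(U_i)-\nabla v_{c(i)}(U_i)\big|^2 .$$
As in iDEM, the outer loop samples the current model and refits it to a Monte Carlo target. Here the target is $\bar v^{\,q}$.

> **Algorithm 1: SIEM.** Parameters $J,K,t,\delta$.
>
> **Training.** For every stratum $N$, in parallel:
> 1. Set $v=0$.
> 2. Repeat $\lceil\log n\rceil$ times: draw $U^1,\dots,U^J\sim q$. For each occupied cell $c$, pick a particle $i$ in it. Replace $v_c$ by the Bernstein polynomial, of degree $n$ in each variable, of $y\mapsto J^{-1}\sum_jF(y,U^j_{-i})$.
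> 3. Draw a fresh buffer $U^1,\dots,U^K\sim q$, with weights $\omega_{N,j}=a_Ne^{-F(U^j)}/q(U^j)$.
>
> **Generation.**
> 1. Choose $(N,j)$ with probability proportional to $\omega_{N,j}$.
> 2. With probability $1/(1+\delta)$, start at $U^j$ and run the independent diffusions $du_i=-\nabla v_{c(i)}(u_i)\,dt+\sqrt2\,dw_i$, reflected in $\Omega$, for time $t$. Otherwise draw $u\sim q$.
> 3. Place the particles in their cells and permute them uniformly.

**Proposition 2.** *Let $J=\lceil Cnm\log(2n)\rceil$. All iterates are admissible. With probability at least $0.95$, the final potentials satisfy $\Delta(v)\le1$ in every stratum.*

### 3.3 A buffer whose size does not grow with $n$ (C3)

Let $(f_{c,\xi})_{\xi\ge0}$ be an orthonormal eigenbasis of the Neumann form $\int|\nabla f|^2dq_c$, with $f_{c,0}=1$ and increasing eigenvalues $\lambda_{c,\xi}$. For $\alpha\in\mathbb N^n$, write
$$\hat F(\alpha)=\mathbb E_q\Big[F\prod_if_{c(i),\alpha_i}(U_i)\Big],\qquad\Lambda_\alpha=\sum_i\lambda_{c(i),\alpha_i},\qquad|\alpha|=\#\{i:\alpha_i\ne0\}.$$

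**Proposition 3.** *Let $k\le3$ and let $v$ be admissible. If $F$ satisfies (2) and is invariant under permutations within cells, then*
$$\sum_{|\alpha|\ge2}\Lambda_\alpha^{1/8}\,\hat F(\alpha)^2\le Cm .$$

Without symmetry, even the unweighted sum can be of order $n$. With symmetry, the interaction part of $F$ has bounded variance and is stable under a short diffusion, uniformly in $n$.

The next result converts a variance bound on log-weights into a bound on the weights themselves.

**Proposition 4.** *Let $q\propto e^{-|z|^2/2-V}$ and $\nu\propto e^{-|z|^2/2-W}$ on $\mathbb R^d$, where $V,W$ have bounded gradients and Hessians of operator norm at most $1/20$. Then $\rho=d\nu/dq$ satisfies*
$$\max\big(\mathbb E_q\rho^2,\ \mathbb E_q\rho^{-1}\big)\le2\exp\big(8\,{\rm Var}_q\log\rho\big).$$

The buffer argument uses symmetry once more. On all functions, the trace of the diffusion semigroup is exponential in $n$. On symmetric functions it is at most a Bose gas partition function, which is bounded independently of $n$.

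## 4 Main results

### 4.1 Polynomial sampling and learning

Stratification already gives a sampler in every spatial dimension.

**Theorem 1.** *For each fixed $k$, there is a sampler with total variation error at most $\varepsilon$ on $\mathcal S(n,k,s)$ that uses $B\cdot{\rm poly}(n,m,1/\varepsilon)$ queries and operations.*

Our central result removes the energy from the generation step.

**Theorem 2.** *Let $k\le3$ and $0<\varepsilon<1$. There are $t,\delta$ and $K\le\exp\big((e^m/\varepsilon)^C\big)$, all independent of $n$, with the following property. For every $\mathcal E\in\mathcal S(n,k,s)$, SIEM evaluates the energy at most*
$$B\,\big(Cm^2n^4\log^2(2n)+K\big)\le C(s,\varepsilon)\,n^{Cs^k}$$
*times, in $\lceil\log n\rceil+1$ rounds. With probability at least $0.9$, its output satisfies*
$${\rm KL}(\mu\|\hat\mu)\le\varepsilon,\qquad\int_0^\infty\mathbb E_{\mu_\tau}\big|\nabla\log\mu_\tau-\nabla\log\hat\mu_\tau\big|^2d\tau\le2\varepsilon .$$
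*The scores $\nabla\log\hat\mu_\tau$ are permutation equivariant. At any point, they can be evaluated to error $\eta/\tau$ without energy queries, by a randomized algorithm using $(BK)\cdot{\rm poly}(n,\log(BK),1/\eta)$ operations.*

These errors are totals over all particles. By Pinsker's inequality, every mode receives its correct weight to within $\sqrt{\varepsilon/2}$.

### 4.2 Which ingredients are necessary?

**Q1: Can the exponent be improved, or symmetry dropped?**

**Theorem 3.** *There are $s_0,\gamma>0$, depending only on $k$, such that the following holds for $s\ge s_0$ and $n\ge s^k$. Every sampler with total variation error at most $1/2$ on $\mathcal S(n,k,s)$ needs at least*
$$(2n/s^k)^{\gamma s^k}$$
*queries. If permutation invariance is dropped, it needs $e^{\gamma n}$ queries for all large $n$.*

We have $\log B\le m\log(e(n+m)/m)$. In this range, Theorems 1 and 3 therefore identify the optimal number of queries $Q^*$ at any fixed error at most $1/2$:
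$$\log Q^*\asymp s^k\log(2n/s^k).$$
A learner yields a sampler, so the exponent in Theorem 2 is also optimal up to a constant factor.

**Q2: Are the outer loop and the low spatial dimension needed?** Akhound-Sadegh et al. compare iDEM with pDEM, a variant whose query points do not depend on earlier answers. They find it less stable on their largest system. Part (a) below shows that every such method has a worst-case obstruction.

**Theorem 4.** *Consider a learner in either of the following situations:*

*(a) $k\ge1$, and all query points are chosen before any answer is seen;*

*(b) $k\ge5$, and queries may be adaptive.*

*There is $\gamma=\gamma(k)>0$ such that, for all large $n$, if the learner makes at most $\exp(n^\gamma)$ queries, then some $\mathcal E\in\mathcal S(n,k,1)$ has ${\rm TV}(\hat\mu,\mu)\ge\gamma$ with probability at least $1/3$.*

For $k\ge5$, sampling is therefore polynomial while amortization is not.

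## 5 Related work

**Sampling without log-concavity.** He & Zhang (2025) show that $L$-smooth targets with second moment $M$ require $(LM/d\varepsilon)^{\Theta(d)}$ queries. Theorem 3 uses the hidden-well method of that work and of Ge et al. (2018). Our construction must also cancel the entropy of the occupation numbers. Existing diffusion-based guarantees hold in fixed total dimension (Vacher et al., 2025), or are quasi-polynomial under smoothness of all noised scores (Huang et al., 2024). Annealing bounds depend on the action of a chosen path (Guo et al., 2025).

**Symmetry and mean-field structure.** Equivariant generators build symmetry into the model (Köhler et al., 2020). Enumerating counts is standard for discrete exchangeable models (Niepert & Van den Broeck, 2014), and Koehler et al. (2022) sample approximately low-rank Ising models across phase transitions. Mean-field approximations are quantified by Eldan (2018) and Lacker et al. (2024). Our outer loop is a parallel Monte Carlo form of coordinate ascent variational inference (Arnese & Lacker, 2024). We know of no earlier polynomial guarantee for arbitrary smooth symmetric energies given as black boxes.

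**Learning smooth densities.** Without symmetry, Baliga (2026) shows that learning even nearly Gaussian, strongly log-concave laws takes $d^{\Theta(\sqrt d)}$ samples. This indicates why Theorem 2 needs more than Proposition 1.

**Probabilistic tools.** Second-order concentration inequalities involve the Hilbert–Schmidt norm of the Hessian (Götze & Sambale, 2016), which can be of order $\sqrt n$ under (2). Feng & Mordant (2026) analyze the Hoeffding decomposition of a particular symmetric statistic, the matching cost, in dimensions two to four. Bose-type products appear in the study of permutation mixtures by Han & Niles-Weed (2024). Proposition 4 uses the Föllmer process (Lehec, 2013) and its Lipschitz dependence on Brownian motion, as in Mikulincer & Shenfeld (2024).

## 6 Conclusion

For indistinguishable particles in a fixed three-dimensional box, smoothness is enough to learn a mode-covering sampler from the energy at polynomial cost. The order of the exponent is the volume of the box in thermal units.

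The results have several limits. SIEM is a theoretical algorithm: its buffer bound is doubly exponential in $m$, and we report no experiments. We prove no convergence result for iDEM itself or for gradient training of networks. Singular potentials such as Lennard-Jones are not regular. When the volume grows in proportion to $n$, Theorem 3 shows that symmetry and smoothness cannot suffice, so further structure such as locality must be used. Learning in dimension $k=4$ remains open.

## A Proofs of propositions

We use two standard facts (see Bakry et al., 2014).

**(F1)** Suppose $\alpha I\preceq-\nabla^2\log p\preceq\beta I$ on $\mathbb R^d$. Then $\beta^{-1}I\preceq{\rm Cov}(p)\preceq\alpha^{-1}I$, by the Cramér–Rao and Brascamp–Lieb inequalities. The upper bound also holds on convex domains. The log-Sobolev and Talagrand inequalities give $W_2(p',p)\le\alpha^{-1}\|\nabla\log(p'/p)\|_{L^2(p')}$.

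**(F2)** Let $Y$ be a functional of Brownian motion on $[0,1]$ that is $a$-Lipschitz in the supremum norm. The Gaussian Poincaré and concentration inequalities give ${\rm Var}(Y^2)\le4a^2\mathbb EY^2$ and $\mathbb Ee^{b(Y-\mathbb EY)^2}\le(1-2ba^2)^{-1/2}$ for $0\le2ba^2<1$.

### A.1 Proof of Proposition 1

The map $\Phi$ sends the standard Gaussian to the uniform law, so $W=F\circ\Phi$. Since $(\Phi')^2\le1/(2\pi)$ and $|\Phi''|\le1/4$, (2) gives
$$\|\nabla^2W\|_{\rm op}\le\kappa^2/(2\pi)+\kappa/4\le\kappa.\qquad\square$$

The same conclusion holds for an admissible product model when $k\le3$, because $3\kappa^2/(2\pi)+\kappa/4\le\kappa$.

### A.2 Proof of Proposition 2

**One fit.** The Bernstein polynomial of $f$ is $\mathcal Bf(y)=\mathbb Ef(Y)$, where the $nY_a\sim{\rm Bin}(n,y_a)$ are independent. Define $Y'$ in the same way, but with $n-1$ trials in coordinate $a$. Then
$$\partial_a\mathcal Bf(y)=n\,\mathbb E\big[f(Y'+e_a/n)-f(Y')\big]=\mathbb E\,\partial_af(Y'+\theta e_a/n),\tag{3}$$
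where $\theta$ is uniform on $[0,1]$. Similarly, second derivatives of $\mathcal Bf$ are averages of second differences multiplied by at most $n^2$. Thus $\mathcal B$ preserves admissibility. Averages of one-particle slices of $F$ are admissible by (2), so all iterates are admissible.

We have $\mathbb E|Y'+\theta e_a/n-y|^2\le2/n$. Hence (3) gives
$$|\partial_a\mathcal B\bar v^{\,q}_c-\partial_a\bar v^{\,q}_c|\le\kappa^2\sqrt{2/n}.$$

Each divided difference of the Monte Carlo target is an average of $J$ independent variables in $[-\kappa,\kappa]$. Its mean is the corresponding divided difference of $\bar v^{\,q}_c$. By Hoeffding's inequality, its error exceeds $0.1/\sqrt n$ with probability at most $2e^{-2J/n}$. The whole run involves at most $3(n+1)^3mB\lceil\log n\rceil$ such differences. With probability at least $0.95$, none has a larger error.

On that event, every update $v\mapsto v^+$ satisfies
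$$\sum_i\big|\nabla v^+_{c(i)}(u_i)-\nabla\bar v^{\,q}_{c(i)}(u_i)\big|^2\le1/16\qquad\text{for all }u.\tag{4}$$

**Contraction.** For a family of vector fields $w$, write $\|w\|_q^2=\sum_i\mathbb E_q|w_{c(i)}(U_i)|^2$. Let $q^+$ be the model defined by $v^+$. Apply (F1) in Gaussian coordinates, and use that $\Phi$ is 1-Lipschitz:
$$W_2(q,q^+)\le2\|\nabla v^+-\nabla v\|_q\le2\big(\Delta(v)+1/4\big).$$

Couple $U\sim q$ and $U^+\sim q^+$ optimally, independently across particles. Then
$$\mathbb E\big[\nabla_iF(U^+)-\nabla_iF(U)\mid U_i,U_i^+\big]=\nabla\bar v^{\,q^+}_{c(i)}(U_i^+)-\nabla\bar v^{\,q}_{c(i)}(U_i).$$
By Jensen's inequality and (2), these vectors have total $L^2$ norm at most $\kappa^2W_2(q,q^+)$. Each $\nabla\bar v^{\,q}_c$ is $\kappa^2$-Lipschitz, so
$$\|\nabla\bar v^{\,q^+}-\nabla\bar v^{\,q}\|_{q^+}\le2\kappa^2W_2(q,q^+).$$
Combining this with (4),
$$\Delta(v^+)\le4\kappa^2\big(\Delta(v)+1/4\big)+1/4\le\Delta(v)/100+0.26 .$$
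Initially $\Delta(0)\le\kappa\sqrt{3n}$, so $\lceil\log n\rceil$ updates suffice. $\square$

### A.3 Proof of Proposition 3

Each $v_c$ has oscillation at most $3\kappa$. Comparing with the Neumann Laplacian on the cube by the min-max principle gives
$$\lambda_{c,\xi}\ge\max\big(1,\ \xi^{2/3}/C\big)\qquad(\xi\ge1).\tag{5}$$

Fix a particle $i$ in cell $c$, a mode $\xi\ge1$, and a set of particles $R\ni i$. Write $f=f_{c,\xi}$ and $\lambda=\lambda_{c,\xi}$, and let $R_c$ be the members of $R$ in cell $c$. Define
$$G(u_{-R})=\int F(u)f(u_i)\,dq(u_R).$$
By symmetry, $i$ may be replaced here by any $j\in R_c$. Average over $j$ and use the weak eigenvalue equation:
$$G=\frac1{\lambda|R_c|}\int\sum_{j\in R_c}\nabla f(u_j)\cdot\nabla_jF(u)\,dq(u_R).$$
The vector $(\nabla f(u_j))_{j\in R_c}$ has mean squared length $\lambda|R_c|$. Differentiating in the variables outside $R$ and using $\|\nabla^2F\|_{\rm op}\le1$ gives
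$$|\nabla G|^2\le\frac1{\lambda|R_c|}.$$
By Parseval's identity, $\mathbb E_q|\nabla G|^2$ is the sum of $(\Lambda_\alpha-\lambda)\hat F(\alpha)^2$ over those $\alpha$ with $\alpha_i=\xi$ that vanish on $R\setminus\{i\}$.

Now put each $j\ne i$ in $R$ independently with probability $p$. Then $|R_c|=1+{\rm Bin}(N_c-1,p)$, so $\mathbb E|R_c|^{-1}\le1/(pN_c)$. Therefore
$$\sum_{\alpha:\alpha_i=\xi}(1-p)^{|\alpha|-1}(\Lambda_\alpha-\lambda_{c,\xi})\hat F(\alpha)^2\le\frac1{pN_c\lambda_{c,\xi}} .$$
Multiply by $p^{1/2}\lambda_{c,\xi}^{-3/4}$, sum over $i$ and $\xi\ge1$, and integrate over $p\in(0,1)$. By (5), the right side is at most
$$2\sum_c\sum_{\xi\ge1}\lambda_{c,\xi}^{-7/4}\le Cm\sum_{\xi\ge1}\xi^{-7/6}\le Cm .$$
This is the step that needs $k\le3$.

On the left, consider $\alpha$ with $D=|\alpha|\ge2$ and nonzero eigenvalues $l_1,\dots,l_D$. The coefficient of $\hat F(\alpha)^2$ is
$$\int_0^1p^{1/2}(1-p)^{D-1}dp\ \cdot\sum_{i\ne j}l_jl_i^{-3/4}.$$
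The integral is at least $D^{-3/2}/C$. Since $(l_j-l_i)(l_i^{-3/4}-l_j^{-3/4})\ge0$, the sum is at least $(D-1)\sum_il_i^{1/4}$. Finally,
$$\sum_il_i^{1/4}\ge\max\big(D,\Lambda_\alpha^{1/4}\big)\ge D^{1/2}\Lambda_\alpha^{1/8}.$$
The coefficient is thus at least $\Lambda_\alpha^{1/8}/C$. $\square$

### A.4 Proof of Proposition 4

Normalize $e^{-V}$ and $e^{-W}$ to have Gaussian integral one. Put
$$h^V(t,x)=\log\mathbb E\,e^{-V(x+\sqrt{1-t}\,Z)},\qquad Z\sim\mathcal N(0,I),$$
and define $h^W$ likewise. With $\sigma=1-t$, the Hessian of $h^V$ is $\sigma^{-2}\Sigma-\sigma^{-1}I$, where $\Sigma$ is the covariance of the law proportional to $e^{-V(y)-|y-x|^2/2\sigma}$. By (F1), this Hessian has norm at most $1/19$. The same holds for $h^W$.

The Föllmer process $dX_t=\nabla h^V(t,X_t)\,dt+dw_t$ with $X_0=0$ has $X_1\sim q$. Set $g=\nabla h^W-\nabla h^V$. Both $h^V$ and $h^W$ solve $\partial_th+\frac12\Delta h+\frac12|\nabla h|^2=0$. Itô's formula therefore gives
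$$\log\rho(X_1)=M-\tfrac12Y^2,\qquad M=\int_0^1g(t,X_t)\cdot dw_t,\qquad Y^2=\int_0^1|g(t,X_t)|^2dt .$$

By Grönwall's inequality, $Y$ is an $a$-Lipschitz functional of $w$, with $a=\frac2{19}e^{1/19}\le\frac18$. Since ${\rm Var}\,M=\mathbb EY^2$, the triangle inequality and (F2) give
$$\sqrt{{\rm Var}_q\log\rho}\ge\tfrac78\sqrt{\mathbb EY^2}.$$

For $p\in\{-1,2\}$ we have $\mathbb Ee^{2pM-2p^2Y^2}\le1$. By Cauchy–Schwarz,
$$\mathbb E_q\rho^p\le\big(\mathbb Ee^{(2p^2-p)Y^2}\big)^{1/2}\le\big(\mathbb Ee^{6Y^2}\big)^{1/2}.$$
Use $Y^2\le2\mathbb EY^2+2(Y-\mathbb EY)^2$ and (F2) with $b=12$. The right side is at most $2e^{6\mathbb EY^2}$. Since $6(8/7)^2<8$, the claim follows. $\square$

## B Proofs of the upper bounds

### B.1 Proof of Theorem 1

By Proposition 1, each stratum has a potential on $\mathbb R^{kn}$ with Hessian between $0.95I$ and $1.05I$. Its gradient at the origin has length at most $\sqrt{kn}$.

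For such a potential, ${\rm poly}(kn,1/\varepsilon)$ queries and operations suffice for each of two tasks. One is sampling within total variation $\varepsilon$ (Dalalyan, 2017). The other is estimating the normalizing constant within a factor $1\pm\varepsilon$, with probability at least $3/4$ (Ge et al., 2020).

Take medians of $O(\log(B/\varepsilon))$ runs. With probability at least $1-\varepsilon$, all the $Z_N$ are then estimated within $1\pm\varepsilon$. Choose a stratum using these estimates, sample within it, and permute. The total error is $O(\varepsilon)$, and rescaling $\varepsilon$ finishes the proof. $\square$

### B.2 Proof of Theorem 2

Each fit evaluates $F$ at $J(n+1)^k$ points per cell, which gives the query count. Condition on the outer loop, and assume the event of Proposition 2. Fix a stratum and put $\rho=d\nu_N/dq$.

**The weights are regular.** Write
$$r=\log\rho=-F+\sum_iv_{c(i)}(u_i)+{\rm const}.$$
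For $|\alpha|\ge2$ we have $\hat r(\alpha)=-\hat F(\alpha)$. The one-body terms satisfy $\sum_{|\alpha|=1}\Lambda_\alpha\hat r(\alpha)^2=\Delta(v)^2\le1$. Proposition 3 and (5) give
$$\sum_{\alpha\ne0}\Lambda_\alpha^{1/8}\hat r(\alpha)^2\le Cm.\tag{6}$$
In particular ${\rm Var}_q\,r\le Cm$. By Proposition 4 in Gaussian coordinates, $\mathbb E_q\rho^2$ and $\mathbb E_q\rho^{-1}$ are at most $A=e^{Cm}$.

**Bias.** Let $P_t$ be the semigroup of the product diffusion. Let $U\sim q$, and let $U'$ be its evolution for time $t$. By (6),
$$\mathbb E\big(r(U)-r(U')\big)^2=2\sum_\alpha(1-e^{-t\Lambda_\alpha})\hat r(\alpha)^2\le Cm\,t^{1/8}.$$
Using $|e^x-e^y|\le\frac12(e^x+e^y)|x-y|$ and Cauchy–Schwarz,
$$\|P_t\rho-\rho\|_{L^1(q)}\le C\sqrt{Am}\;t^{1/16}.\tag{7}$$

**Variance.** Let $p_t(u,u')$ be the transition density relative to $q$, averaged over permutations of $u'$ within cells. It is the kernel of $P_t$ composed with the projection onto symmetric functions.

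Symmetric functions have one eigenbasis element for each permutation orbit of $\alpha$. An orbit is determined by the number of particles in each mode $(c,\xi)$ with $\xi\ge1$. Therefore, by (5),
$$\iint p_t^2\,dq\,dq\le\prod_c\prod_{\xi\ge1}\big(1-e^{-2t\lambda_{c,\xi}}\big)^{-1}\le\Xi:=\exp\big(Cm\,t^{-3/2}\big).$$

For the buffer, define
$$\hat\rho=\frac1K\sum_j\rho(U^j)\,p_t(U^j,\cdot),\qquad\bar\rho=\frac1K\sum_j\rho(U^j).$$
Since $\rho$ is symmetric, $\mathbb E\hat\rho=P_t\rho$. Split each weight according to whether it exceeds a level $T$. The large weights contribute at most $2A/T$ to $\mathbb E\|\hat\rho-P_t\rho\|_{L^1(q)}$. The small weights contribute at most $T\sqrt{\Xi/K}$, by a variance bound in $L^2(q)$. Taking $T=(K/\Xi)^{1/4}$ and adding (7),
$$\mathbb E\|\hat\rho-\rho\|_{L^1(q)}\le\eta_0:=C\sqrt{Am}\;t^{1/16}+3A(\Xi/K)^{1/4}.\tag{8}$$

**From $L^1$ to KL.** Note that $\omega_{N,j}=Z_N\rho(U^j)$. Put $g_N=\hat\rho+\delta\bar\rho$. On stratum $N$, the target is $\pi_N\rho\,q$ and the generated measure is $\pi_Ng_Nq/M$, where
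$$M=(1+\delta)\sum_N\pi_N\bar\rho_N,\qquad\mathbb EM=1+\delta.$$
Hence
$${\rm KL}(\mu\|\hat\mu)=\log M+\sum_N\pi_N\int\rho\log(\rho/g_N)\,dq .$$
We have $\log x\le\sqrt{(x-1)_+}$, $(\rho-g_N)_+\le|\rho-\hat\rho|$ and $g_N\ge\delta\bar\rho$. By Cauchy–Schwarz, each integral is at most
$$\|\rho-\hat\rho\|_{L^1(q)}^{1/2}\,\big(A/(\delta\bar\rho)\big)^{1/2}.$$
Convexity gives $\mathbb E\bar\rho^{-1}\le A$. Applying Cauchy–Schwarz again, together with (8),
$$\mathbb E\,{\rm KL}(\mu\|\hat\mu)\le\delta+A\sqrt{\eta_0/\delta}.$$
Set $\delta=\varepsilon/40$. Choose $t=(\varepsilon e^{-m})^C$ and then $K\le\exp((e^m/\varepsilon)^C)$ so that $\eta_0\le\delta^3/A^2$. The expected KL divergence is then at most $\varepsilon/20$. Markov's inequality and Proposition 2 give success probability at least $0.9$. The score bound follows from (1).

**Evaluating the score.** The law $\hat\mu$ is a mixture of at most $B(K+1)$ symmetrized product measures. It is permutation invariant, so its noised scores are equivariant.

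A component with factors $\chi_1,\dots,\chi_n$ has noised density ${\rm per}(H)/n!$ at $y$, where $H_{ij}=(\chi_j*\mathcal N(0,\tau I))(y_i)$. Expand each permanent along row $i$. This writes $\nabla_{y_i}\log\hat\mu_\tau$ as a convex combination of the one-particle scores $\nabla\log H_{ij}$. Each of these equals $(b-y_i)/\tau$ for some $b\in\Omega$.

The coefficients are proportional to known nonnegative numbers times permanents of nonnegative matrices. Such permanents can be approximated within a factor $1\pm\eta'$ in randomized time polynomial in $n$ and $1/\eta'$ (Jerrum et al., 2004). Take $\eta'=\eta/(C\sqrt n)$, and use medians so that all the approximations succeed together. $\square$

## C Proofs of the lower bounds

Auxiliary notation is redefined in this appendix.

### C.1 Proof of Theorem 3

**Hidden wells.** Suppose that energies $\mathcal E_\theta$, $\theta\in\mathcal C$, differ from a base energy $\mathcal E_0$ by functions supported in disjoint open sets $U_\theta$. Suppose also that $\mu_\theta(U_\theta)\ge0.9$.

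Take a sampler with $Q$ queries and error at most $1/2$, and count its output as one more query. On $\mathcal E_\theta$, it visits $U_\theta$ with probability at least $0.4$. With shared randomness, its runs on $\mathcal E_\theta$ and $\mathcal E_0$ agree until that visit. The run on $\mathcal E_0$ therefore visits each $U_\theta$ with probability at least $0.4$, and so
$$Q+1\ge0.4\,|\mathcal C|.\tag{9}$$

**A base energy that cancels the entropy.** Divide $\Omega$ into $m=\ell^k$ cells, with $\ell$ even. Assume that $\lambda=n/m$ exceeds a large constant. Fix a nonzero $\psi\in C_c^\infty((0,1)^k)$ with $0\le\psi\le1$, and let $\varphi_c$ be the copy of $\psi^2$ rescaled to cell $c$. Define
$$S_c=\sum_i\varphi_c(x_i),\qquad a(\theta)=\int_\Omega e^{\theta\psi^2},\qquad G(S)=\log\int_{-1}^1e^{\theta S-\lambda a(\theta)}d\theta,$$
and set $\mathcal E_0=-\sum_cG(S_c)$.

The statistics satisfy
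$$\|\nabla S_c\|_\infty\le C\ell,\qquad|\nabla S_c|^2\le C\ell^2S_c,\qquad\|\nabla^2S_c\|_{\rm op}\le C\ell^2.\tag{10}$$
At any configuration, the derivatives of different $S_c$ involve disjoint sets of particles.

The derivatives $G'$ and $G''$ are the mean and variance of the tilted law of $\theta$, so $|G'|\le1$. On $[-1,1]$ we have $a''\ge1/C$ and $0\le a'\le e$. Thus $G''\le C/\lambda$ by (F1). If $S\ge2e\lambda$, then $1-\theta$ is stochastically dominated by an exponential variable of rate $S/2$, so $G''\le8/S^2$. Hence $SG''(S)\le C$ for all $S\ge0$. By (10), $\mathcal E_0$ is $C\ell$-regular.

For $\theta\in[-1,1]^m$, let $\bar a(\theta)=m^{-1}\sum_ca(\theta_c)$ and $p_\theta=e^{\sum_c\theta_c\varphi_c}/\bar a(\theta)$. Expanding $e^{-\mathcal E_0}$ shows that $\mu_0$ is a mixture of the laws $p_\theta^{\otimes n}$. The mixing density is proportional to
$$\big(\bar a(\theta)\,e^{1-\bar a(\theta)}\big)^n\le1.\tag{11}$$

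**The wells.** Put $b=\lambda^{1/8}$. Choose $\mathcal A\subset[0,\lambda^{-1/4}]$ with $|\mathcal A|\ge\lambda^{1/8}/C$ such that the values $\lambda a'(\vartheta)$, $\vartheta\in\mathcal A$, are at least $2b\sqrt\lambda$ apart.

Greedy selection gives a code in $\mathcal A^{m/2}$ with Hamming distance at least $m/4$ and size at least $(|\mathcal A|/4)^{m/4}\ge\lambda^{m/40}$. Let $\mathcal C$ consist of the vectors $\theta=(\vartheta,-\vartheta)$ for its codewords $\vartheta$.

Take a smooth $\zeta:\mathbb R\to[0,1]$ with $\zeta(0)=0$ and $\zeta=1$ outside $(-1,1)$. Set
$$D_\theta=\frac1m\sum_c\zeta\Big(\frac{S_c-\lambda a'(\theta_c)}{b\sqrt\lambda}\Big),\qquad U_\theta=\{D_\theta<1/8\}.$$
Distinct members of $\mathcal C$ satisfy $D_\theta+D_{\theta'}\ge1/4$, so these sets are disjoint. A summand has nonzero derivatives only where $S_c\le C\lambda$. Therefore (10) gives
$$\|\nabla D_\theta\|_\infty\le\frac{C\ell}{mb^2},\qquad|\nabla D_\theta|^2+\|\nabla^2D_\theta\|_{\rm op}\le\frac{C\ell^2}{mb^2}.\tag{12}$$
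Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to $1$ on $[0,1/20]$ and to $0$ on $[1/10,\infty)$. Then
$$\mathcal E_\theta=\mathcal E_0-mb^2\chi(D_\theta)$$
is symmetric and $C\ell$-regular.

**Their mass.** Let $\theta\in\mathcal C$ and $\|\theta'-\theta\|_\infty\le\lambda^{-1/2}$. Since $\sum_c\theta_c=0$ and $\theta_c^2\le\lambda^{-1/2}$, Taylor expansion gives $|\bar a(\theta')-1|\le C\lambda^{-1/2}$. The quantity (11) is therefore at least $e^{-Cm}$ on this box. The box has mixing probability at least $\lambda^{-m/2}e^{-Cm}\ge2\lambda^{-m}$.

Under $p_{\theta'}^{\otimes n}$, each $S_c$ has variance at most $C\lambda$ and mean
$$\lambda a'(\theta'_c)/\bar a(\theta')=\lambda a'(\theta_c)+O(\sqrt\lambda).$$
Since $\zeta(y)\le Cy^2$,
$$\mathbb E_{p_{\theta'}^{\otimes n}}D_\theta\le C/b^2.\tag{13}$$
By Markov's inequality, $\mu_0(D_\theta\le1/20)\ge\lambda^{-m}$. It follows that $\mu_\theta(U_\theta^c)\le\lambda^me^{-mb^2}\le0.1$.

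Finally, let $\ell$ be the largest even integer at most $s/C_1$, for a large constant $C_1$, and take $s_0\ge2C_1$. The energies are then $s$-regular. We also have $m\ge(s/2C_1)^k$ and $\lambda\ge C_1^kn/s^k$, so $\lambda$ is as large as required. Now (9) gives the first claim.

**Without symmetry.** Take $e^{\Omega(n)}$ words $z\in\{0,1/2\}^n$ at pairwise Hamming distance at least $n/4$. Let $\mathcal E_0=0$ and
$$D_z=\frac1n\sum_i\sin^2\pi(x_{i,1}-z_i),\qquad\mathcal E_z=-C_2\,n\,\chi(D_z).$$
The sets $\{D_z<1/8\}$ are disjoint, and $\{D_z\le1/20\}$ has volume at least $e^{-Cn}$. For a large constant $C_2$, the hypotheses of (9) hold. These energies are $s_0$-regular if $s_0$ is large enough. $\square$

### C.2 Proof of Theorem 4(a)

Use the objects of C.1, now with an even $\ell\asymp n^{1/(k+9)}$. Then $\lambda\asymp\ell^9$, $\ell^2\lambda^{-1/4}\to0$ and $\log|\mathcal C|\ge n^{\Omega(1)}$.

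For $\theta\in\mathcal C$ and $\sigma=\pm1$, put
$$T_\theta=\frac1{\sqrt n}\sum_i\big(x_{i,1}-\mathbb E_{p_\theta}x_{i,1}\big),\qquad\mathcal E_{\theta,\sigma}=-\sum_c\theta_cS_c+\frac\sigma2\,\chi(D_\theta)\sin T_\theta .$$
The function $T_\theta$ is affine with unit gradient. By (10) and (12), these energies belong to $\mathcal S(n,k,1)$ for large $n$.

Under $p_\theta^{\otimes n}$, (13) shows that $\chi(D_\theta)=1$ with probability tending to one. The central limit theorem gives $T_\theta\Rightarrow\mathcal N(0,1/12)$. Both statements hold uniformly in $\theta$. Hence ${\rm TV}(\mu_{\theta,+},\mu_{\theta,-})\ge2\gamma$ for some constant $\gamma>0$.

Draw $\theta$ and $\sigma$ uniformly. A set of $Q$ points chosen in advance meets $U_\theta$ with probability at most $Q/|\mathcal C|$. This tends to zero if $\gamma$ is small enough. If the set misses $U_\theta$, the answers do not depend on $\sigma$. The output is then at distance at least $\gamma$ from one of the two equally likely targets. The average failure probability is at least $1/2-o(1)$, so some fixed energy attains $1/3$. $\square$

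### C.3 Proof of Theorem 4(b)

**Construction.** Let $H=\lceil n^\beta\rceil$ with $0<\beta<1/(5(6k+23))$. Divide $\Omega$ into $\Gamma=\lfloor(n/H)^{1/k}\rfloor^k$ cubic blocks. For large $n$, their mean occupancy lies in $[H,2H]$. Divide each block into $H^{3k}$ cells.

In each cell $c$, choose a smooth bump $0\le\psi_c\le1$ equal to $1$ on a *core* of relative volume at least $1-H^{-2}$. Its derivatives of order $j\le2$ can be taken to be $O((n^{1/k}H^5)^j)$. Put $S_c=\sum_i\psi_c(x_i)^2$.

Take smooth $g_0,g_1:[0,\infty)\to[0,1]$ with disjoint supports, such that $g_0(0)=1$ and $g_1=1$ on $[1,\infty)$. For a block $b$ and a set $\omega$ of its cells, let
$$\Pi_{b,\omega}=\prod_{c\in\omega}g_1(S_c)\prod_{c\in b\setminus\omega}g_0(S_c).$$
With independent uniform signs $\sigma_{b,\omega}$, define
$$\mathcal E_\sigma=a\sum_{b,\omega}\sigma_{b,\omega}\Pi_{b,\omega},\qquad a=n^{-2/k}H^{-3k-11}.$$

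For fixed $b$, the functions $\Pi_{b,\omega}$ have disjoint supports. A factor has nonzero derivatives only where $S_c\le1$. As in (10), each $\Pi_{b,\omega}$ therefore has forces $O(n^{1/k}H^5)$ and Hessian norm $O(n^{2/k}H^{3k+10})$. Different blocks involve different particles. Thus $\mathcal E_\sigma\in\mathcal S(n,k,1)$ for large $n$, and $|\mathcal E_\sigma|\le a\Gamma$. Since $k\ge5$,
$$\Gamma a^2\ge\tfrac12\,n^{1-4/k}H^{-6k-23}\to\infty.\tag{14}$$

**What the learner knows.** The answer to a query depends on at most one sign per block. Reveal those signs to the learner. Suppose $Q\le2^{H/4}$, and obtain $\sigma'$ from $\sigma$ by resampling every unrevealed sign. Then $(\sigma,\hat\mu)$ and $(\sigma',\hat\mu)$ have the same law.

It suffices to prove that ${\rm TV}(\mu_\sigma,\mu_{\sigma'})\to1$ in probability. The triangle inequality then gives ${\rm TV}(\hat\mu,\mu_\sigma)\ge1/3$ with probability at least $1/2-o(1)$.

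**Separation.** Call a block *good* if it contains between $H/2$ and $4H$ particles. Under the uniform law, the block counts are independent Poisson variables conditioned on their sum. By Chernoff's bound, more than half the blocks are bad with probability at most
$$C\sqrt n\,2^\Gamma e^{-H\Gamma/C}\le e^{-\Gamma}.$$
Under $\mu_\sigma$, this probability is at most $e^{-\Gamma+2a\Gamma}\to0$.

Condition on the block of each particle. The blocks are then independent under both targets. Consider a good block with $N$ particles. Under the uniform law, they occupy distinct cores with probability $1-o(1)$. In that case the block energy is $a\sigma_{b,\omega}$, where $\omega$ is uniform among $\binom{H^{3k}}N\ge2^{H/2}$ sets.

At most $Q$ of these signs were revealed. By Hoeffding's inequality and a union bound, the following holds with probability $1-o(1)$, simultaneously for every $b$ and every good $N$. At least one fifth of the sets $\omega$ have $(\sigma_{b,\omega},\sigma'_{b,\omega})=(1,-1)$, and at least one fifth have $(-1,1)$.

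The log-ratio of the two block densities then takes two values $4a$ apart, on sets of uniform measure at least $1/6$ each. Both densities are within a factor $e^{2a}$ of uniform. Their Hellinger affinity is therefore at most $1-a^2/C$.

Affinities multiply across independent blocks. Summing over block assignments and applying Cauchy–Schwarz,
$$\int\sqrt{\mu_\sigma\mu_{\sigma'}}\le e^{-\Gamma a^2/C}+e^{-\Gamma/2+a\Gamma}.$$
This tends to zero by (14), so the total variation distance tends to one. $\square$
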